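# Relayed Unbiased Compression: Sharp Gaussian Growth Laws and the Entropy Price of Heavy Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

A real number must cross $n$ noiseless links and arrive correct in expectation. Each link carries one of $k$ symbols, and its endpoints share a random seed that no other node sees. We determine how the least possible second moment of the final reconstruction grows with $n$.

For the Gaussian family $\mathcal N(\mu,\sigma^2)$ with $|\mu|\le c\sigma$, the minimax value is asymptotic to $2\sigma^2n\log n$ with one bit per link, to $\sigma^2\log n$ with two bits, and to $\sigma^2\log\log\log n$ with three. We give the law and its leading constant for every $k$. Keeping the second moment bounded requires $2\log^*n+O(1)$ symbols.

For tails of index $\alpha>2$, growth is exponential, and the one-bit rate is the Shannon entropy of the two-sided geometric distribution with ratio $1/(\alpha-1)$. As a consequence, using the single-link Gaussian minimax code on the first link raises the optimal cost from order $n\log n$ to $(3\cdot2^{4/3})^{n+o(n)}$. Finally, a source can cross $n$ links with finite variance exactly when it lies in the Lorentz space $L_{2,2/(n+1)}$. All converses allow arbitrary randomized relays.

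## 1 Introduction

Compressed data are often compressed again, for example in multi-hop gradient synchronization [7]. Unbiasedness survives such composition, so the quantity to understand is the variance.

Jiang, Gao, and Cai [11] solved the problem for one link and one bit. For a source $P$ with mean $m$ and CDF $F$, the optimal second moment is $m^2+\mathcal J(P)^2$, where

$$\mathcal J(P)=\int_{\mathbb R}\sqrt{F(r)(1-F(r))}\,dr.$$

They also proved that, at the extreme means, every Gaussian minimax code produces an output with infinite third absolute moment. Finiteness of $\mathcal J$ requires slightly more than two moments. Thus one optimal compression consumes most of the tail decay that the next compression would need.

This observation suggests three questions. Which sources can be compressed $n$ times? How fast must the variance of a Gaussian grow when all stages are designed together? How much is lost by making the first stage optimal on its own?

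Forwarding the message does not settle these questions, because a symbol is decoded with a seed that the next node lacks. Dispensing with seeds is also impossible, since exact unbiasedness on $\mathbb R$ needs infinitely many seed values [11, Proposition 7].

**Contributions.**

1. **Exact feasibility criterion.** We characterize the sources that can cross $n$ links with finite variance (Theorem 3).
2. **Sharp Gaussian laws.** We find the minimax asymptotics for every alphabet size and the alphabet size needed for bounded risk (Theorem 4 and Corollary 5).
3. **Exact growth rate for power tails.** We compute the exponential rate for every alphabet size and deduce the downstream cost of single-link optimality (Theorem 6 and Corollary 7).

**Scope.** The results concern scalar inputs, exact unbiasedness, and independent link seeds. A seed known to every node would reduce the problem to one link. Theorem 3 holds for each $n$, while the growth laws are asymptotic.

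## 2 Related Work and the Single-Link Precedent

**Unbiased scalar coding.** Ben Basat, Mitzenmacher, and Vargaftik [2] study one-bit codes on $[0,1]$. On a bounded interval, relaying has bounded cost: round once to an endpoint and forward the result. The closest work is [11], whose code class and Gaussian family we adopt. Its hypothesis $\mathcal J(P)<\infty$ is the case $n=1$ of our feasibility criterion.

**Repeated compression.** Han et al. [7] design a practical system for recompressing partial sums. Relative second-moment bounds multiply under composition [9]. That rule does not apply here, because Theorem 3 excludes any finite-alphabet unbiased code with $\mathbb E\widehat x^{\,2}\le Cx^2$ on all of $\mathbb R$.

**Cascades of channels.** Niesen, Fragouli, and Tuninetti [15] study the capacity of long lines of noisy channels with limited relay processing. Singular values of conditional expectation operators are an established data-processing tool [4, 12, 17]. Our Proposition 2 combines them with Horn's inequality [8]. The new work in the converses is to show that unbiasedness forces many singular values to be large. We know of no earlier treatment of the relay problem below.

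## 3 Problem Formulation and Fixed-Source Feasibility

Fix $n\ge1$ and $k\ge2$. An *$(n,k)$ relay code* uses independent seeds $U_1,\dots,U_n$, which are independent of the input. Node $0$ holds $S_0=x$. Node $t-1$ draws $M_t\in\{1,\dots,k\}$ from a kernel $p_t(\cdot\mid S_{t-1},U_t)$, and node $t$ holds $S_t=(U_t,M_t)$. The output is $W=w(S_n)$. A randomized final decoder can be replaced by its conditional mean.

The code is *unbiased* if $\mathbb E[W\mid x]=x$ for every real $x$. This class includes all compositions of $n$ independently seeded unbiased $k$-level compressors. Taking infima over unbiased codes, define

$$V_{n,k}(P)=\inf\mathbb E_PW^2,\qquad G_{n,k}(c)=\inf\sup_{|\mu|\le c}\mathbb E_{\mathcal N(\mu,1)}W^2.$$

Restoring the Gaussian scale multiplies $G_{n,k}$ by $\sigma^2$. Logarithms are natural.

All our upper bounds use one construction, which we call *round-then-sparsify*.

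**Proposition 1 (Round-then-sparsify codes).** *Let $\mathcal G\subset\mathbb R$ be locally finite and unbounded in both directions. Fix an anchor $a\in\mathcal G$ and numbers $p_g\in(0,1]$, $g\in\mathcal G\setminus\{a\}$, with $\sum p_g\le k-1$. Let $Z$ be the unbiased random rounding of $X$ to its two neighbors in $\mathcal G$. There is an unbiased $(n,k)$ relay code that, for every source, satisfies*

$$\mathbb EW^2=\mathbb EZ^2+\sum_{g\ne a}\mathbb P(Z=g)(g-a)^2(p_g^{-n}-1).\tag{1}$$

Each seed opens at most $k-1$ grid points. The rounded value travels until it meets a link on which it is closed, and the decoder compensates for this loss. The ingredients are systematic sampling [14] and inverse-probability weighting [10], the latter familiar from gradient sparsification [16].

The budget $\sum p_g\le k-1$ has a counterpart for arbitrary codes.

**Proposition 2 (Spectral budget).** *Fix any $(n,k)$ relay code. Let $Q_1,\dots,Q_d$ be its output laws under $d$ input distributions. For weights $\pi_i>0$, put $\overline Q=\sum\pi_iQ_i$ and define*

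$$T:L_2(\overline Q)\to\ell_2(\pi),\qquad (Tf)_i=\int f\,dQ_i.$$

*The singular values $1=s_0\ge s_1\ge\cdots$ of $T$ satisfy*

$$\sum_{i\ge1}s_i^{2/n}\le k-1.\tag{2}$$

Appendix A proves both propositions. Feasibility turns out to depend on $n$ but not on $k$.

**Theorem 3 (Sources that survive $n$ links).** *For every Borel source $P$, every $n\ge1$, and every $k\ge2$,*

$$V_{n,k}(P)<\infty\quad\Longleftrightarrow\quad\int_1^\infty\bigl(r^2\,\mathbb P(|X|>r)\bigr)^{1/(n+1)}\frac{dr}{r}<\infty.$$

The condition says that $X\in L_{2,2/(n+1)}$. For example, a source with tail of order $r^{-2}(\log r)^{-\beta}$ survives $n$ links exactly when $n<\beta-1$. The proof is in Appendix B.

## 4 Gaussian Minimax Growth

Write $\log^{(j)}$ for the $j$-fold logarithm, and $\log^*n$ for the least $j$ with $\log^{(j)}n\le1$. Set

$$\Gamma_0(n)=2n\log n,\qquad\Gamma_j(n)=\log^{(j)}n\quad(j\ge1),\qquad\kappa_c=\mathbb E|\mathcal N(c,1)|.$$

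**Theorem 4 (Sharp Gaussian relay laws).** *For fixed $c\ge0$ and integer $j\ge0$, as $n\to\infty$,*

$$G_{n,2j+2}(c)\sim\Gamma_j(n),\qquad G_{n,2j+3}(c)\sim\kappa_c\sqrt{\Gamma_j(n)}.$$

| Symbols per link | Asymptotic minimax second moment |
|---|---|
| 2 (one bit) | $2n\log n$ |
| 3 | $\kappa_c\sqrt{2n\log n}$ |
| 4 (two bits) | $\log n$ |
| 5 | $\kappa_c\sqrt{\log n}$ |
| 6 | $\log\log n$ |
| 8 (three bits) | $\log\log\log n$ |

The converse conditions the source on successively more remote pairs of tails. Unbiasedness makes each new pair of output laws quantitatively linearly independent of the earlier ones, and each step exponentiates the scale. A second moment below the stated value produces too many large singular values for (2). The matching code places its grid points along a similar tower of scales.

**Corollary 5 (Alphabet size for bounded risk).** *Fix $v>1+c^2$. The least $k$ with $G_{n,k}(c)<v$ is $2\log^*n+O_{c,v}(1)$ as $n\to\infty$.*

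The uncompressed risk is $1+c^2$. Thus $\log_2\log^*n+O(1)$ bits per link come within any fixed tolerance of it, while no constant number of bits keeps the risk bounded. Appendix C proves both results.

## 5 Power Tails and the Price of Single-Link Optimality

For $\alpha>2$, put

$$\theta=\frac1{\alpha-1},\qquad\omega_j=\frac{1-\theta}{1+\theta}\,\theta^{|j|}\quad(j\in\mathbb Z),$$

and define

$$h_k(\alpha)=\min\Bigl\{\sum_{j\in\mathbb Z}\omega_j\log\frac1{p_j}:\ 0<p_j\le1,\ \sum_jp_j\le k-1\Bigr\}.\tag{3}$$

By Lagrange multipliers, the minimizer is $p_j=\min\{1,\zeta\omega_j\}$, with $\zeta$ chosen to exhaust the budget.

**Theorem 6 (Exact exponential rate).** *Suppose $P$ has mean zero and both $\mathbb P(X>r)$ and $\mathbb P(X<-r)$ equal $r^{-\alpha+o(1)}$, where $\alpha>2$. Then, for each $k\ge2$,*

$$\lim_{n\to\infty}\frac1n\log V_{n,k}(P)=h_k(\alpha).$$

*For one bit, this rate is the entropy of $\omega$:*

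$$h_2(\alpha)=\log\frac{\alpha}{\alpha-2}+\frac{2(\alpha-1)}{\alpha(\alpha-2)}\log(\alpha-1).$$

The converse in Appendix D first makes all relays stochastically increasing. It then extracts from the code a sequence of input and output scales whose transition matrix is asymptotically triangular. The minors of that matrix turn (2) into (3).

**Corollary 7 (Downstream cost of the minimax code).** *Use the one-bit Gaussian minimax code of [11] on the first link, and feed its reconstruction into an unbiased $(n-1,2)$ relay code. The infimum of the worst-case second moment over all such continuations is*

$$(3\cdot2^{4/3})^{n+o(n)}=(7.559\ldots)^{n+o(n)}.$$

## 6 Discussion

The upper bounds need only one rounding step. Designing a different quantizer for each relay cannot improve the leading Gaussian constant or the power-tail exponent.

The growth comes from remote inputs, which must still be reconstructed without bias. A link can serve them only by occasionally withholding a symbol from typical inputs. In the one-bit Gaussian code this happens with probability roughly $1/n$. A remote input then survives with probability roughly $n^{-n}$, which is the Gaussian tail probability at $\sqrt{2n\log n}$.

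Exact values for fixed $n\ge2$, the effect of a bias allowance, and relays that add their own data remain open.

## 7 Conclusion

Independently seeded links cannot relay an unbiased Gaussian reconstruction at bounded cost over a fixed alphabet. The optimal growth is $2n\log n$ for one bit and an iterated logarithm for more bits. Power tails make the growth exponential, including the tails created by the best single-link code.

## Appendix A. Code Construction and Reductions

### A.1 Proof of Proposition 1

Place disjoint half-open intervals of lengths $p_g$ in $[0,k-1)$. Let $U_t$ be uniform on $[0,1)$, and call $g$ *open* on link $t$ if its interval meets $U_t+\mathbb Z$. This has probability $p_g$, and at most $k-1$ points are open.

Node $0$ draws $Z$ privately. A node holding an open point sends its rank among the open points. Otherwise it sends symbol $k$, and the next node holds $a$. The final node outputs $a+(g-a)p_g^{-n}$ if it holds $g\ne a$, and $a$ otherwise.

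Given $Z=g\ne a$, the output has mean $g$ and variance $(g-a)^2(p_g^{-n}-1)$. This proves unbiasedness and (1). ∎

### A.2 Proof of Proposition 2

Rescaling $\pi$ leaves the singular values unchanged, so assume $\sum\pi_i=1$. Draw an index from $\pi$, draw the input from the corresponding distribution, and regard the index as $S_0$. Let $T_t:L_2(S_t)\to L_2(S_{t-1})$ be conditional expectation.

Put $\overline p_t(m\mid u)=\mathbb E\,p_t(m\mid S_{t-1},u)$. Since $U_t$ is independent of $S_{t-1}$, the integral kernel of $T_t$ is $p_t/\overline p_t$. Using $p_t^2\le p_t$ and $0/0=0$,

$$\|T_t\|_{\rm HS}^2=\int\sum_{m=1}^k\frac{\mathbb E\,[p_t(m\mid S_{t-1},u)^2]}{\overline p_t(m\mid u)}\,\mathbb P(U_t\in du)\le k.$$

The operator $T$ is $T_1\cdots T_n$ restricted to functions of $W$. Horn's inequality for compact operators states that $\prod_{i\le r}s_i(AB)\le\prod_{i\le r}s_i(A)s_i(B)$ for every $r$. Such product inequalities imply the corresponding inequalities for sums of any positive power [8; 5, Chapter II; 3, Chapter II]. Hölder's inequality then gives

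$$\sum_{i\ge0}s_i(T)^{2/n}\le\sum_{i\ge0}\prod_{t=1}^ns_i(T_t)^{2/n}\le\prod_{t=1}^n\|T_t\|_{\rm HS}^{2/n}\le k.$$

Finally, $T$ is a contraction that preserves constants, so $s_0=1$. ∎

### A.3 The value martingale and monotone relays

Fix a source and an unbiased code with $\mathbb EW^2<\infty$. Put $X_t=\mathbb E[W\mid S_t]$. Then $X_0=X$, $X_n=W$, and $\mathbb E[X_t\mid S_{t-1}]=X_{t-1}$. Given $U_t$, the variable $X_t$ lies in a codebook of at most $k$ values.

**Lemma 8 (Monotone reduction).** *There is an $(n,k)$ relay code with the same output law under $P$ that, on a set of inputs of full $P$-measure, is unbiased and has output stochastically increasing in the input.*

*Proof.* We use the following theorem of Kellerer [13]; see [1, Section 3.1 and Lemma 3.3]. Two integrable laws on $\mathbb R$ in convex order admit a martingale coupling whose kernel is stochastically increasing on a set of full measure.

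Fix $t$. Let $q_u$ be the quantile function of $X_t$ given $U_t=u$, and put $\overline q=\mathbb E q_{U_t}$. Let $A$ be an upper quantile event of $X_{t-1}$ with probability $b$, breaking ties independently. Since $A$ is independent of $U_t$,

$$\mathbb E[X_{t-1}\mathbf 1_A]=\mathbb E[X_t\mathbf 1_A]\le\int_{1-b}^1\overline q(z)\,dz,$$

with equality at $b=1$. Hence $X_{t-1}$ precedes $\overline q(\xi)$ in convex order, where $\xi$ is uniform on $(0,1)$.

The new relay applies Kellerer's kernel to its current value and obtains $Y$ distributed as $\overline q(\xi)$. It privately draws $\xi$ conditionally on $\overline q(\xi)=Y$, and sends the index of the codeword $q_{U_t}(\xi)$.

Each operation is stochastically increasing. Given $Y$, the codeword has mean $Y$, and its unconditional law is that of $X_t$. Composing these relays proves the lemma. ∎

## Appendix B. Proof of the Feasibility Criterion

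Let $Y^*$ denote the decreasing rearrangement of $|Y|$. For $0<q<\infty$, membership in $L_{2,q}$ is equivalent to finiteness of any one of

$$\int_0^1(\sqrt u\,Y^*(u))^q\frac{du}u,\qquad\int_1^\infty(r^2\mathbb P(|Y|>r))^{q/2}\frac{dr}r,\qquad\sum_{i\in\mathbb Z}(4^i\mathbb P(|Y|\ge2^i))^{q/2}.$$

This follows from [6, Proposition 1.4.9] and dyadic comparison.

**Achievability.** Take $\mathcal G=\{0\}\cup\{\pm2^i:i\ge0\}$ and $a=0$. Put $e_g=g^2\mathbb P(Z=g)$. For $|g|\ge2$ we have $\mathbb P(Z=g)\le\mathbb P(|X|>|g|/2)$, so the hypothesis gives $\sum e_g^{1/(n+1)}<\infty$. Choose

$$p_g=C^{-1}\bigl(e_g^{1/(n+1)}+|g|^{-1}\bigr),$$

with $C$ making the sum one. By (1), $\mathbb EW^2=\sum e_gp_g^{-n}\le C^n\sum e_g^{1/(n+1)}<\infty$.

**Converse.** Since $X_n\in L_{2,2}$, it suffices to prove, for $m\ge1$, that

$$X_t\in L_{2,2/m}\quad\Longrightarrow\quad X_{t-1}\in L_{2,2/(m+1)}.$$

Let $b_i=\mathbb P(2^i\le|X_t|<2^{i+1})$. Let $\nu_i$ be the expected number of link-$t$ codewords with absolute value in $[2^i,2^{i+1})$, so that $\sum\nu_i\le k$.

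Let $A$ be an upper quantile event of $|X_{t-1}|$ with probability $u$. It is independent of the codebook, so

$$uX_{t-1}^*(u)\le\mathbb E[|X_t|\mathbf 1_A]\le\sum_i2^{i+1}\min\{u\nu_i,b_i\}.$$

Put $q=2/(m+1)\le1$. Direct integration gives

$$\int_0^\infty\bigl(u^{-1/2}\min\{u\nu,b\}\bigr)^q\frac{du}u=\frac4q(\nu b)^{q/2}.$$

By subadditivity of $y^q$ and Hölder's inequality,

$$\int_0^1(\sqrt u\,X_{t-1}^*(u))^q\frac{du}u\le C_m\sum_i(\nu_i4^ib_i)^{\frac1{m+1}}\le C_mk^{\frac1{m+1}}\Bigl(\sum_i(4^ib_i)^{\frac1m}\Bigr)^{\frac m{m+1}}<\infty.$$

This proves Theorem 3. ∎

## Appendix C. Proof of the Gaussian Growth Laws

### C.1 Achievability

Put $\eta=1/(n\log n)$ and $L_0=c+\sqrt{2n\log(8/\eta)}$. The grid consists of $k$ *inner* points in $[-L_0,L_0]$, including both endpoints and the anchor, and the *outer* points $\pm2^iL_0$ for $i\ge1$.

Give each non-anchor inner point probability $1-\eta$, and each of $\pm2^iL_0$ probability $\eta2^{-i-1}$. The total is at most $k-1$. All estimates below are uniform over $|\mu|\le c$.

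The Gaussian tail bound gives

$$\mathbb P(|Z|=2^iL_0)\le e^{-(2^{i-1}L_0-c)^2/2}\le(\eta/8)^{ni}.$$

At these points $p_g^{-n}\le(4/\eta)^{ni}$. Their contribution to the sum in (1) is therefore at most $\sum_{i\ge1}4^{i+1}L_0^22^{-ni}=o(1)$. Since $(1-\eta)^{-n}\to1$,

$$\mathbb EW^2\le\mathbb EZ^2+o(1)\bigl(1+\mathbb EZ^2+a^2\bigr).\tag{4}$$

For $k\in\{2j+2,2j+3\}$, define $L_{i+1}=c+\sqrt{2\log L_i}$. Then $L_j^2\sim\Gamma_j(n)$. Use the inner points $\pm L_0,\dots,\pm L_j$. For even $k$ take $a=L_j$, and for odd $k$ add the point $a=0$.

The region $|X|>L_0$ contributes $o(1)$ to $\mathbb EZ^2$, because $Z^2\le4X^2$ there. The shell $L_{i+1}<|X|\le L_i$ contributes at most

$$L_i\,\mathbb E[|X|\mathbf 1\{|X|>L_{i+1}\}]\le(c+1)L_ie^{-(L_{i+1}-c)^2/2},\tag{5}$$

which equals $c+1$. The center contributes at most $L_j^2$ for even $k$, and at most $L_j\mathbb E|X|\le\kappa_cL_j$ for odd $k$. With (4), this proves the upper bounds of Theorem 4.

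### C.2 Unbiasedness forces linear independence

For the converse, use the source $P_c^\star=\frac12\mathcal N(-c,1)+\frac12\mathcal N(c,1)$, whose risk is at most the worst-case risk. Fix an unbiased code with $\mathbb EW^2\le v$ under this source. Put $\tau(\ell)=\mathbb P(X>\ell)$, so that $\log(1/\tau(\ell))\sim\ell^2/2$.

Let $Q$ be the law of $W$. For $\ell\ge0$, let $Q_\ell^\pm$ be its law given $\pm X>\ell$. These two laws have opposite means of magnitude at least $\ell$, and second moments in $[1,v/\tau(\ell)]$.

For a list of finite positive measures $Q_i$, write

$$\lambda_z=\sum_i z_iQ_i,\qquad\|\lambda\|=|\lambda|(\mathbb R),\qquad N(\lambda)=\int(1+|w|)\,d|\lambda|.$$

Say that the list has *radius* $R\ge1$ if, for every $z$,

$$S(z):=\sum_i|z_i|\max\Bigl\{1,\int w^2dQ_i\Bigr\}\le R^2\|\lambda_z\|.$$

**Starting lists.** The list $(Q)$ has radius $\sqrt v$.

The laws $Q_0^\pm$ have means $\pm\kappa_c$, and their second moments sum to at most $2v$. For this pair, Cauchy–Schwarz gives

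$$S\le v\bigl(|z_++z_-|+|z_+-z_-|\bigr)\le v\|\lambda_z\|+\frac v{\kappa_c}\sqrt{\|\lambda_z\|S}.$$

Solving the quadratic inequality shows that $(Q_0^+,Q_0^-)$ has radius $v/\kappa_c+\kappa_c$.

**Lemma 9 (Adding two tails).** *Suppose a list has radius $R$, and put $\ell=R+1$. After appending $Q_\ell^+$ and $Q_\ell^-$, every coefficient vector satisfies*

$$\|z\|_1\le\ell^3N(\lambda_z).$$

*Proof.* Write $\lambda=\lambda_z=\xi+\rho$, where $\xi$ involves the old list and $\rho=b_+Q_\ell^++b_-Q_\ell^-$. Then

$$\int|w|\,d|\rho|\ge\ell\|b\|_1.$$

If $b_+$ and $b_-$ have the same sign, this follows by applying Jensen's inequality to each law. Otherwise it follows from $|\int w\,d\rho|\ge\ell\|b\|_1$.

The function $\varphi(w)=(2\ell|w|-\ell^2)_+$ is at most both $w^2$ and $2\ell|w|$. Using $\|\rho\|\le\|b\|_1$ and $|\rho|\le|\xi|+|\lambda|$, we obtain

$$\ell^2\|b\|_1\le\int\varphi\,d|\rho|\le R^2\|\xi\|+2\ell\int|w|\,d|\lambda|.$$

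Now $\|\xi\|\le\|\lambda\|+\|b\|_1$ and $\ell^2-R^2\ge\ell$. Hence

$$\|b\|_1\le R\|\lambda\|+2\int|w|\,d|\lambda|,$$

and so $\|\lambda\|+\|b\|_1\le\ell N(\lambda)$. The old coefficients have $\ell_1$-norm at most $R^2\|\xi\|\le R^2\ell N(\lambda)$. Since $R^2+1\le\ell^2$, the lemma follows. ∎

**Iteration.** Suppose a list consists of probability measures with second moments at most $H\ge1$. Cauchy–Schwarz gives $N(\lambda_z)^2\le4H\|\lambda_z\|\|z\|_1$. Therefore

$$\|z\|_1\le AN(\lambda_z)\text{ for all }z\quad\Longrightarrow\quad\text{the list has radius }2AH.\tag{6}$$

Begin with either starting list, of radius $R_0$, and apply Lemma 9 and (6) repeatedly. Each step adds two output laws, and the radii obey

$$R_{i+1}=\frac{2(R_i+1)^3v}{\tau(R_i+1)}.\tag{7}$$

**Passage to singular values.** Apply Proposition 2 with unit weights to $d$ output laws whose second moments are at most $H$. The adjoint is $T^*z=d\lambda_z/d\overline Q$, so

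$$\|\lambda_z\|\le\sqrt d\,\|T^*z\|,\qquad N(\lambda_z)\le2\sqrt{dH}\,\|T^*z\|.$$

By the min–max principle, a sublist of $r+1$ laws gives

$$s_r^{-2}\le dR^4\quad\text{if it has radius }R,\tag{8}$$

$$s_r^{-2}\le4dA^2H\quad\text{if it satisfies }\|z\|_1\le AN(\lambda_z).\tag{9}$$

### C.3 Converse for Theorem 4

Fix $\varepsilon\in(0,1)$. For $k=2j+2$, start from $(Q)$ with $R_0=\sqrt v$. For $k=2j+3$, start from $(Q_0^+,Q_0^-)$ with $R_0=v/\kappa_c+\kappa_c$. Choose $v=v_n$ so that

$$R_0^2=(1-\varepsilon)\Gamma_j(n).$$

We show that, for large $n$, no unbiased code has $\mathbb EW^2\le v_n$. Letting $\varepsilon\downarrow0$ then proves the theorem.

**The case $k\ge4$.** After $j+1$ steps, the list has $k+1$ members. By (7), $\log R_{i+1}^2\sim R_i^2$. Induction gives

$$R_i^2=o(\log^{(j-i)}n)\qquad(1\le i\le j),$$

where $\log^{(0)}n=n$. Thus $\log R_{j+1}=o(n)$, and (8) yields $s_k^{2/n}\to1$. This contradicts $ks_k^{2/n}\le k-1$.

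**The cases $k=2,3$.** We claim that there are $k$ output laws with radius $e^{O(\log^2n)}$ and second moments at most $v/\tau(\log n)$.

Assume the claim for now. Append these laws to the $k+1$ laws obtained from one application of Lemma 9 with $\ell=R_0+1$. For the combined list, take $H=v/\tau(\ell)$. Equations (8) and (9) give

$$s_{k-1}^{2/n}\ge1-O\Bigl(\frac{\log^2n}{n}\Bigr),\qquad s_k^{2/n}\ge n^{-1+\varepsilon-o(1)}.$$

Hence $\sum_{i=1}^ks_i^{2/n}>k-1$ for large $n$, contradicting (2).

For $k=2$, the pair $(Q_0^+,Q_0^-)$ proves the claim. For $k=3$, put $r=\log n$ and $D=Q_r^++Q_r^--2Q$, and consider two cases.

*Suppose $N(D)\ge n^{-2}$.* Write a combination of $Q,Q_r^+,Q_r^-$ as

$$\lambda=\beta_0Q+\beta_1(Q_r^+-Q_r^-)+\beta_2D.$$

Integrating $1$ and $w$ gives $|\beta_0|,|\beta_1|\le N(\lambda)$. All three laws have second moment $e^{O(\log^2n)}$, so the triangle inequality gives $|\beta_2|\le e^{O(\log^2n)}N(\lambda)$. The claim follows from (6).

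*Suppose $N(D)<n^{-2}$.* We show that this is impossible. The measures $\widetilde Q^\pm=\min\{Q_r^\pm,2Q\}$ have second moments at most $2v$, and

$$0\le Q_r^\pm-\widetilde Q^\pm\le|D|.$$

A combination of $Q_r^\pm$ satisfies $\|z\|_1\le|\lambda_z(\mathbb R)|+r^{-1}|\int w\,d\lambda_z|$. Replacing $Q_r^\pm$ by $\widetilde Q^\pm$ changes the right side by at most $n^{-2}\|z\|_1$. For the modified pair, therefore,

$$S\le2v\|z\|_1\le4v\|\widetilde\lambda_z\|+\frac{4v}r\sqrt{\|\widetilde\lambda_z\|S}.$$

This pair has radius $2\sqrt v+4v/r$. Since $v\asymp\sqrt{n\log n}$, that radius exceeds $r$ and is $o(\sqrt n)$.

Apply Lemma 9 to the modified pair, with the resulting $\ell'=o(\sqrt n)$, and then restore $Q_r^\pm$. Because $(\ell')^3n^{-2}\to0$, the four output laws $Q_r^\pm,Q_{\ell'}^\pm$ satisfy

$$\|z\|_1\le2(\ell')^3N(\lambda_z).$$

Their second moments are $e^{o(n)}$. Applied to these four laws, (9) gives $s_3^{2/n}\to1$, contradicting (2). ∎

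### C.4 Proof of Corollary 5

**Necessity.** Start from $(Q)$ with $v$ fixed. By (7), $R_{i+1}\le\exp(CR_i^2)$. For a sufficiently large constant $C'$, the numbers $y_i=C'R_i^2$ satisfy $y_{i+1}\le e^{y_i}$. Hence $\log^*R_i\le i+O(1)$.

Take $i=\lceil k/2\rceil$, so that the list has $k+1$ or $k+2$ members. Equations (2) and (8) give

$$e^{n/k}\le(1-1/k)^{-n}\le s_k^{-2}\le(k+2)R_i^4.$$

If $k\le2\log^*n$, this forces $i\ge\log^*n-O(1)$.

**Sufficiency.** In Section C.1, use instead $L_{i+1}=c+2\sqrt{\log L_i}$. Fix a large constant $K$, and stop at the last index $j$ with $L_j\ge K$. Up to this index, $L_{i+1}\le\log L_i\le L_i/2$. Thus $j\le\log^*n$, and $L_j$ is bounded in terms of $K$ and $c$.

Fill $[-L_j,L_j]$ with a grid of mesh at most $1/K$ that contains the anchor $0$. The inner grid then has at most $2\log^*n+O_{K,c}(1)$ points. The shell bound (5) becomes $(c+1)/L_i$, so (4) gives

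$$\mathbb EW^2\le1+c^2+K^{-2}+\frac{2(c+1)}K+o(1).$$

This is below $v$ for large $K$ and $n$. ∎

## Appendix D. Proof of the Power-Tail Rate

### D.1 Achievability

Choose $2<\alpha'<\alpha''<\alpha$, so that $\mathbb P(|X|>r)\le Cr^{-\alpha''}$. In this subsection, $\theta$, $\omega$, and the minimizer $(p_j)$ of (3) refer to $\alpha'$. Put $h=h_k(\alpha')$ and $r_j=\log(1/p_j)$. The sequence $r_j$ is symmetric, nondecreasing in $|j|$, and eventually linear in $|j|$ with positive slope.

For $j\ge0$, define

$$x_j=\sum_{i\ge1}\theta^i(r_{j+i}-h).$$

This sequence is strictly increasing and grows linearly. Its definition and the identity $\sum_{j\in\mathbb Z}\theta^{|j|}(r_j-h)=0$ give

$$2x_0+r_0=h,\qquad x_j+r_j=h+(\alpha'-1)x_{j-1}\quad(j\ge1).$$

In particular $x_0\ge0$, since $r_0\le h$.

Use the grid $\{\pm g_j:j\ge0\}$ with $g_j=e^{nx_j}$ and anchor $a=-g_0$. Give $g_0$ probability $p_0$, and give each of $\pm g_j$ probability $p_j$ for $j\ge1$. For such $j$,

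$$g_j\,\mathbb P(|Z|=g_j)\le\mathbb E[|X|\mathbf 1\{|X|>g_{j-1}\}]\le C'g_{j-1}^{1-\alpha''}.$$

Since $\mathbb EW=0$,

$$\mathbb EW^2\le\mathbb E(W-a)^2=\sum_{g\ne a}\mathbb P(Z=g)(g-a)^2p_g^{-n}\le4e^{nh}\Bigl(1+C'\sum_{j\ge0}e^{-n(\alpha''-\alpha')x_j}\Bigr).$$

The right side is $O(e^{nh})$. Finally, evaluating the objective (3) for $\alpha'$ at the minimizer for $\alpha$ shows that $\limsup_{\alpha'\uparrow\alpha}h_k(\alpha')\le h_k(\alpha)$.

### D.2 Converse

Suppose there are unbiased codes with $\mathbb EW^2\le e^{nv}$ for infinitely many $n$. Then $v\ge0$, and we must show that $v\ge h_k(\alpha)$. Replace each code by its monotone version from Lemma 8. Let $Q$ be its output law, and fix $\varepsilon>0$.

**Step 1: measures attached to input scales.** A *row* is a pair $\rho=(\varsigma,x)$ with sign $\varsigma\in\{+,-\}$ and scale $x\in\{\varepsilon,2\varepsilon,\dots\}$. Let $Q_\rho$ be the law of $W$ given $\varsigma X>e^{nx}$, and let $b_\rho$ be its mean. The tail assumption gives

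$$e^{nx}\le\varsigma b_\rho\le e^{nx+o(n)},\qquad\int w^2dQ_\rho\le e^{n(v+\alpha x)+o(n)}.$$

By monotonicity,

$$\gamma_\rho(dw)=\frac{Q_\rho((w,\infty))-Q((w,\infty))}{b_\rho}\,dw$$

is a probability measure. Its density is at most $e^{-nx}$, and every Lipschitz function $f$ satisfies

$$\int f\,d(Q_\rho-Q)=b_\rho\int f'\,d\gamma_\rho.\tag{10}$$

Taking $f(w)=(\pm w-Y)_+\le w^2/Y$ for $Y>0$ yields

$$\gamma_\rho(\varsigma w>Y)\le\frac{e^{n(v+(\alpha-1)x)+o(n)}}Y,\qquad\gamma_\rho(-\varsigma w>Y)\le\frac{e^{n(v-x)}}Y.\tag{11}$$

Write $I^+(y)=[0,e^{ny}]$ and $I^-(y)=[-e^{ny},0]$. Pass to a subsequence along which $\gamma_\rho(I^\pm(y))$ converges for every row and every $y$ in the countable set $v+\varepsilon\mathbb Z+\alpha\varepsilon\mathbb Z$. Say that the row *charges* the interval if the limit is positive. By the density bound, this requires $x\le y$.

**Step 2: a triangular matrix.** Call a row of scale $x$ *central* if it charges one of $I^\pm(v-x+(\alpha+1)\varepsilon)$. Rows of scale $\varepsilon$ are central by (11), and central scales are bounded by the requirement $x\le y$. Let $\delta$ be the largest central scale. By (11), every row $(\varsigma,x)$ with $x>\delta$ has two properties:

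- (a) It charges no interval $I^{-\varsigma}(y)$.
- (b) It charges $I^\varsigma(y)$ whenever $y>v+(\alpha-1)x$.

Put $y_0=v-\delta+(\alpha+1)\varepsilon$. After reflecting the source and output if necessary, a row of scale $\delta$ charges $I_0=I^+(y_0)$. Let $\rho_0$ be a row of largest scale charging $I_0$, and call its scale $x_0\ge\delta$.

For $j\ge1$, define recursively

$$y_j=v+(\alpha-1)x_{j-1}+\alpha\varepsilon,\qquad I_j=I^+(y_j),$$

$$y_{-j}=v+(\alpha-1)x'_{j-1}+\alpha\varepsilon,\qquad I_{-j}=I^-(y_{-j}).$$

Here $\rho_{\pm j}$ is a row of largest scale charging $I_{\pm j}$, its scale is $x_{\pm j}$, and we set $x'_0=\delta$ and $x'_j=x_{-j}$. Property (b) shows that these rows exist and that $x_j>x_{j-1}$ and $x'_j>x'_{j-1}$. Property (a) shows that $\rho_{\pm j}$ has sign $\pm$. None of the numbers $x_j,y_j$ depends on $n$.

Fix $m\ge1$, and order the indices as $0,1,-1,\dots,m,-m$. By (a) and maximality, $\rho_i$ charges no $I_j$ that precedes $I_i$ in this order. Hence the matrix

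$$C_{ij}=\gamma_{\rho_i}(I_j)$$

converges to an upper triangular matrix with positive diagonal.

**Step 3: from minors to singular values.** Write $b_i=b_{\rho_i}$. Apply Proposition 2 to $Q$ with weight $\pi_*=e^{-n\delta}$ and to the laws $Q_{\rho_i}$ with weights $\pi_i=1/|b_i|\le\pi_*$. Constants below may depend on $m$.

Put $f_j(w)=\int_0^w\mathbf 1_{I_j}$. Then $f_j^2\le w^2$, and $f_j^2$ is $2e^{ny_j}$-Lipschitz. By (10),

$$\int f_j^2\,dQ_{\rho_i}\le e^{nv}+2e^{ny_j}|b_i|.$$

Since $y_j\ge v-\delta$, it follows that $\|f_j\|_{L_2(\overline Q)}^2=O(e^{ny_j})$.

Define $\mathsf B:\mathbb R^{2m+1}\to L_2(\overline Q)$ and $\mathsf A:\ell_2(\pi)\to\mathbb R^{2m+1}$ by

$$\mathsf Bu=\sum_ju_je^{-ny_j/2}f_j,\qquad(\mathsf Az)_i=|b_i|^{-1/2}(z_i-z_*).$$

Both have norm $O(1)$, and (10) gives

$$(\mathsf AT\mathsf B)_{ij}=\operatorname{sgn}(b_i)\,|b_i|^{1/2}\,C_{ij}\,e^{-ny_j/2}.$$

The map $\mathsf A$ annihilates constants, so it removes the singular component $s_0$ of $T$. Every $r\times r$ minor of $\mathsf AT\mathsf B$ is therefore $O(s_1\cdots s_r)$.

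Let $J_r$ consist of the first $r$ indices in our order. The leading minors of $C$ have positive limits, so

$$\sum_{i=1}^r\log s_i^{-2/n}\le\sum_{j\in J_r}(y_j-x_j)+o(1)\qquad(1\le r\le2m+1).\tag{12}$$

**Step 4: telescoping.** Let $h^{(m)}$ be the minimum in (3) with both sums restricted to $|j|\le m$. Assign $s_1^{2/n},s_2^{2/n},\dots$ to the indices $0,1,-1,\dots$ in turn. By (2), this is a feasible choice of $(p_j)$. The weights $\omega_j$ are nonincreasing in this order, so summation by parts in (12) gives

$$h^{(m)}\le\sum_{|j|\le m}\omega_j(y_j-x_j).$$

Since $\theta(\alpha-1)=1$, the scale terms telescope:

$$-\delta-x_0+\sum_{j=1}^m\theta^j\bigl[(\alpha-1)(x_{j-1}+x'_{j-1})-(x_j+x'_j)\bigr]=-\theta^m(x_m+x'_m)\le0.$$

Thus $h^{(m)}\le v+(\alpha+1)\varepsilon$. Take a coordinatewise subsequential limit of the minimizers as $m\to\infty$. Fatou's lemma gives $h_k(\alpha)\le v+(\alpha+1)\varepsilon$, and letting $\varepsilon\downarrow0$ proves the converse.

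For $k=2$, the minimizer is $p=\omega$, and

$$h_2(\alpha)=\log\frac{1+\theta}{1-\theta}+\frac{2\theta}{1-\theta^2}\log\frac1\theta.$$

This is the formula in Theorem 6. ∎

### D.3 Proof of Corollary 7

By [11, Theorem 5], the minimax code has upper tail $\Theta(r^{-3}/\sqrt{\log r})$ at $\mu=c$ and the reflected lower tail at $\mu=-c$. At both means, its absolute moments of every order below three are finite.

Its output under $P_c^\star$ therefore has mean zero and both tails $r^{-3+o(1)}$. Theorem 6 applies with $h_2(3)=\log3+\frac43\log2$.

It remains to compare the mixture risk with the worst-case risk. For $|\mu|\le c$, the density of $\mathcal N(\mu,1)$ is at most $2e^{c^2/2}$ times that of $P_c^\star$. The two risks therefore differ by at most this constant factor and have the same exponential rate. ∎
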